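\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Polynomial identities of Hadamard functions of low rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden layer of a two layer neural network on $d$-dimensional data is a matrix $\phi(AB^T)$, where $AB^T$ has rank at most $d$ and the activation $\phi$ acts entrywise. Work on memory capacity has determined which minors of this matrix vanish identically. We ask the same question about arbitrary polynomials in its entries. If $d\ge2$ and $\phi$ is any polynomial of degree $k\ge 2$, we prove that the least degree of an identity is $\Theta(d^2\log^2k)$, with absolute constants. In contrast, a vanishing minor has order greater than $\binom{k+d-1}{k}$. For the Hadamard square the least degree is exactly $\binom{d+1}{2}+1$, so minors are optimal there, and for ReLU it is $\Theta(d^2)$. A real analytic activation has no identity at all if and only if it is transcendental. In that case the activations of all neurons on all data points are algebraically independent, at any depth, and generic ranks can be computed by treating them as free variables.
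\end{abstract}

\section{Introduction}

A hidden layer with $m$ neurons turns $n$ data points in $\R^d$ into $mn$ numbers, although the weights and the data have only $(m+n)d$ degrees of freedom. Many results on expressivity say that, in one respect or another, these numbers nevertheless behave as if they had been chosen freely. It is natural to ask how far this resemblance goes.

With data $X\in\R^{d\times n}$, weights $W\in\R^{d\times m}$ and $v\in\R^m$, biases $\beta\in\R^m$, and activation $\psi$, the two layer network is
\[
h(W,\beta,v,X)=\psi\left(X^TW+\one\beta^T\right)v .
\]
To bound its memory capacity, \citet{MT} study the matrices $\phi(AB^T)$, where $A\in\R^{m\times d}$, $B\in\R^{n\times d}$, and $\phi$ is a Hadamard function, that is, a univariate function applied entrywise. They show that no minor of $\phi(AB^T)$ vanishes identically if $\phi$ is real analytic and not a polynomial. For $\phi=x^k$, the first minors to vanish have order $\binom{k+d-1}{k}+1$.

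Minors are very special polynomials, and we ask about all the others. An \emph{identity} of $\phi$ in dimension $d$ is a nonzero polynomial $P$ in the entries of an $m\times n$ matrix, for some $m$ and $n$, such that
\[
P\left(\phi(AB^T)\right)=0\quad\text{for all }(A,B)\in\R^{m\times d}\times\R^{n\times d}.
\]
Let $\delta(\phi,d)$ be the least degree of an identity, or $\infty$ if there is none. No polynomial equation of smaller degree can tell a hidden layer from an arbitrary matrix, however many neurons and data points it inspects. Biases change little: the matrices $W^TX+\beta\one^T$ include all those of rank at most $d$ and have rank at most $d+1$.

To find $\delta(\phi,d)$ for polynomial $\phi$, we will (1) produce identities by counting dimensions, (2) show how to remove many rows from an identity while lowering $d$ by only one, and (3) determine how many rows can be removed by bounding an order of vanishing. A separate and shorter argument handles transcendental $\phi$.

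\subsection{Results}

Call $\phi$ \emph{algebraic} if $(x,\phi(x))$ satisfies a nonzero polynomial equation, and \emph{transcendental} otherwise. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:upper}: Every continuous algebraic $\phi$ has an identity of degree $O_\phi(d^2)$.
\item Theorem~\ref{thm:relu}: $d^2/8<\delta(\relu,d)\le768\,d^2$.
\item Theorem~\ref{thm:square}: $\delta(x^2,d)=\binom{d+1}{2}+1$.
\item Theorem~\ref{thm:main}: For every polynomial $\phi$ of degree $k\ge2$,
\[
\frac{d(d-1)}{392}(\ln k)^2\;\le\;\delta(\phi,d)\;\le\;d^2(4\log_2k+13)^2 .
\]
\item Theorem~\ref{thm:trans}: If $\phi$ is real analytic and transcendental near zero, then the entries of $\phi(AB^T)$ are algebraically independent over $\R(A,B)$.
\item Theorem~\ref{thm:deep}: This independence extends to all hidden layers of a deep network jointly.
\item Theorem~\ref{thm:calls}: If $\psi$ is real analytic and transcendental, then computing $h$ exactly takes $mn$ calls to $\psi$, even when arithmetic is free.
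\end{itemize}

The following table compares minors with general polynomials for $d\ge2$. Its first row is classical.
\begin{center}
\begin{tabular}{lll}
\toprule
$\phi$ & order of the first vanishing minor & $\delta(\phi,d)$\\
\midrule
$x$ & $d+1$ & $d+1$\\
$x^2$ & $\binom{d+1}{2}+1$ & $\binom{d+1}{2}+1$\\[2pt]
polynomial of degree $k\ge2$ & greater than $\binom{k+d-1}{k}$ & $\Theta(d^2\log^2k)$\\[2pt]
ReLU & none & $\Theta(d^2)$\\
tanh, softplus, GELU & none & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

Theorem~\ref{thm:main} is the main result, and its lower bound takes most of the work. The rank of a Hadamard power grows like $d^k$ in $d$ and like $k^{d-1}$ in $k$. The degree of its first identity stays quadratic in $d$ and is polylogarithmic in $k$. For example, with $d=100$ and $\phi=x^{10}$, the first vanishing minor has order above $4\cdot10^{13}$, yet every $1800\times1800$ submatrix satisfies an identity of degree at most $3.24\cdot10^6$.

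\subsection{Related work}

The bound $\binom{k+d-1}{k}$ on the rank of a Hadamard power appears in \citet{Alon}. \citet{DD} showed that it is generically attained, and \citet{MT} treated polynomial and analytic $\phi$. Nonvanishing of minors amounts to linear independence of neurons, for which see also \citet{Zhang}. Here we study their algebraic independence.

In geometric terms, $\delta(x^k,d)$ is the least degree in the ideal of a coordinate-wise power of a determinantal variety. \citet{DGK} introduced coordinate-wise powers, computed their degrees, and found equations for powers of hypersurfaces and for squares of linear spaces. Their construction, applied to a determinant of order $d+1$, gives an identity of degree $(d+1)k^{d^2-1}$. We know of no earlier upper bound on $\delta(x^k,d)$ better than the one from minors, and no earlier lower bound beyond the elementary $d+1$.

Polynomial constraints on networks have been studied in other settings. \citet{Yar} finds constraints on the outputs along arithmetic progressions, and \citet{AM} find equations for ReLU networks with a fixed activation pattern. Our identities must hold for all data and all patterns. For the exponential function, the independence in Theorem~\ref{thm:trans} follows from the theorem of \citet{Ax}, which \citet{MB} recently applied to attention. We assume nothing about $\phi$ beyond analyticity and transcendence.

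Several of our tools are borrowed. Finding equations by counting dimensions is standard; see \citet{KV}. \citet{DKW} bound the number of terms of a polynomial vanishing on low rank matrices by removing one row per unit of rank, and Lemma~\ref{lem:peel} is a version of that step for many rows. Lemma~\ref{lem:wronski} is the Wronskian argument of \citet{NS} and \citet{BM}. The interpolation in Theorem~\ref{thm:relu} comes from bounds on sign rank \citep{AFR,CMST}. The use of transcendence degree to count operations is classical \citep[Ch.~5]{BCS}. What is new in Theorem~\ref{thm:main} is the removal of degree $\Omega(d\log^2k)$ per unit of rank, through Lemmas~\ref{lem:order} and~\ref{lem:indep}.

\subsection{Organization}

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:alg} shows that identities exist for algebraic functions and settles ReLU. Section~\ref{sec:powers} proves the lower bounds for polynomials. Section~\ref{sec:trans} treats transcendental functions, Section~\ref{sec:ml} applies this to networks, and Section~\ref{sec:concl} concludes.

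\section{Preliminaries}\label{sec:prelim}

We write $a_i$ and $b_j$ for the \emph{rows} of $A$ and $B$, so that $AB^T$ has entries $\langle a_i,b_j\rangle$. The exponent $(k)$ denotes the $k$th Hadamard power, and $\one$ is a vector of ones. For an array $\alpha$ of nonnegative integers, $|\alpha|$ is the sum of its entries. A property is \emph{generic} if it holds off the zero set of a nonzero analytic function.

We will use one fact repeatedly. Given linearly independent families of polynomials in disjoint sets of variables, the products with one factor from each family are linearly independent.

\subsection{Identities of polynomials}

Put $\delta_k(d)=\delta(x^k,d)$. This is finite because Hadamard powers have bounded rank. For $d=0$ we have $AB^T=0$, so $\delta_k(0)=1$. An identity of a polynomial $\phi$ also holds for complex $A$ and $B$.

A polynomial in the entries of a matrix is \emph{multihomogeneous} if it is homogeneous in each row and in each column. We can then speak of the degree of a row, and of the total degree of a set of rows.

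\begin{lemma}\label{lem:basic}
Let $k\ge1$. Then $x^k$ has a multihomogeneous identity of degree $\delta_k(d)$, and $\delta(\phi,d)\ge\delta_k(d)$ for every polynomial $\phi$ of degree $k$.
\end{lemma}
\begin{proof}
The set of matrices $(AB^T)^{(k)}$ is closed under positive scalings of rows and columns. Hence every nonzero multihomogeneous component of an identity is an identity.

Next, let $P$ be an identity of $\phi$ with top degree form $P_0$. The coefficient of $\lambda^{k\deg P}$ in $P(\phi(\lambda AB^T))$ is a nonzero constant times $P_0((AB^T)^{(k)})$. So $P_0$ is an identity of $x^k$.
\end{proof}

\subsection{Wronskians}

An $N$-dimensional space of polynomials in $y$ has exactly $N$ orders of vanishing at zero, $r_1<\dots<r_N$. For any basis, the coefficients of $y^{r_1},\dots,y^{r_N}$ form an invertible matrix. In characteristic zero, the Wronskian of a basis is nonzero, is independent of the basis up to a constant factor, and vanishes at zero to order $\sum_\nu r_\nu-\binom N2$.

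\begin{lemma}\label{lem:wronski}
Let $t_1,\dots,t_n$ be distinct nonzero elements of a field of characteristic zero. Let $u_1,\dots,u_N$ be distinct polynomials of the form $\prod_{j=1}^n(1+t_jy)^{k\alpha_j}$ with integers $\alpha_j\ge0$. If $k>n\binom N2$, then they are linearly independent, and the orders of vanishing of their span satisfy $\sum_\nu r_\nu\le n\binom N2$.
\end{lemma}
\begin{proof}
Let $\pi=\prod_j(1+t_jy)$. By induction on $r$, the $r$th derivative of $u_\nu$ is $u_\nu p/\pi^r$ for a polynomial $p$ of degree at most $r(n-1)$. So the Wronskian of any $M\le N$ of the $u_\nu$ is their product times $R/\pi^{\binom M2}$, where $R$ is a polynomial of degree at most $(n-1)\binom M2<k$.

Suppose there is a minimal dependent subfamily, and say it contains $u_1$ and $u_2$. Omitting $u_1$ or $u_2$ gives two bases of the same space. Their Wronskians are proportional, so $u_1/u_2$ is a ratio of polynomials of degree less than $k$. But $u_1/u_2$ has a zero or pole of order at least $k$ at some $-1/t_j$, a contradiction.

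Finally, $u_\nu(0)=\pi(0)=1$, so the Wronskian of the whole family vanishes at zero to order at most $(n-1)\binom N2$.
\end{proof}

\section{Results involving algebraic functions}\label{sec:alg}

Here we prove the upper bound that serves for the whole paper, and then show that its dependence on $d$ is right for ReLU.

\subsection{Existence of identities}

\begin{theorem}\label{thm:upper}
Let $k,l\ge1$. Let $\phi:\R\to\R$ be continuous with $\sum_{r=0}^lp_r(x)\phi(x)^r=0$, where the $p_r$ are polynomials of degree at most $k$ and $p_l\ne0$. Let $\nu$ be a positive integer with
\begin{equation}\label{eq:nu}
2^{\nu/2}>e(kl\nu+1),
\end{equation}
for instance $\nu=\lceil4\log_2(kl)\rceil+12$. Then $\phi$ has an identity in dimension $d$ on $d\nu\times d\nu$ matrices, of degree at most $2l-1$ in each entry. In particular, $\delta(\phi,d)\le(2l-1)d^2\nu^2$.
\end{theorem}
\begin{proof}
For $r\le l-1+j$, the function $p_l^j\phi^r$ is a combination of $1,\phi,\dots,\phi^{l-1}$ with polynomial coefficients of degree at most $kj$. This follows by induction on $j$, and we use it with $j=l$.

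Let $n=d\nu$ and $x_{ij}=\langle a_i,b_j\rangle$. Consider the $(2l)^{n^2}$ functions
\[
\prod_{i,j=1}^np_l(x_{ij})^l\,\phi(x_{ij})^{r_{ij}},\qquad 0\le r_{ij}\le2l-1 .
\]
Each is a combination of the $l^{n^2}$ products $\prod\phi(x_{ij})^{s_{ij}}$ with $0\le s_{ij}<l$. The coefficients are polynomials of degree at most $kln$ in each of the $2n$ vectors $a_i$ and $b_j$. So these functions lie in a real vector space of dimension at most
\[
l^{n^2}\binom{kln+d}{d}^{2n}\le l^{n^2}\big(e(kl\nu+1)\big)^{2nd}<(2l)^{n^2},
\]
and they are linearly dependent. The common factor $\prod p_l(x_{ij})^l$ is nonzero on a dense set. Cancelling it and using continuity gives an identity.

For the stated value of $\nu$ we have $2^{\nu/4}\ge8kl$ and $2^{\nu/4}\ge(\nu+1)/2$. Their product gives \eqref{eq:nu}.
\end{proof}

For a polynomial of degree $k$ we have $l=1$, so the identity is multilinear and involves only $O(d\log(k+1))$ rows and columns. For $k=10$ we may take $\nu=18$, which gives the example in the introduction.

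\subsection{The rectified linear unit}

No minor of $\relu(AB^T)$ vanishes identically when $d\ge2$, since the matrix with entries $\relu(i-j+1)$ is unit triangular. There are identities nonetheless.

\begin{theorem}\label{thm:relu}
For all $d\ge1$, we have $d^2/8<\delta(\relu,d)\le768\,d^2$.
\end{theorem}
\begin{proof}
ReLU satisfies $\phi^2-x\phi=0$. So the upper bound is Theorem~\ref{thm:upper} with $k=1$, $l=2$, and $\nu=16$.

Let $s=\lfloor d/4\rfloor$, so that $(s+1)(d-2s)>d^2/8$. Let $P\ne0$ have degree less than $(s+1)(d-2s)$, and let $\Gamma$ be the set of positions occurring in one of its monomials. There is a nonnegative matrix $Z$ supported on $\Gamma$ with $P(Z)\ne0$. We find a matrix $Y$ of rank at most $d$ with $\relu(Y)=Z$.

At most $d-2s-1$ rows contain more than $s$ positions of $\Gamma$. Copy these rows from $Z$ to $Y$. For any other row $i$, let $\Gamma_i$ be its set of columns in $\Gamma$, and let $q_i$ be a polynomial of degree at most $s$ with $q_i(j)=z_{ij}$ on $\Gamma_i$. Put
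\[
y_{ij}=q_i(j)-M\prod_{j'\in\Gamma_i}(j-j')^2 .
\]
For large $M$ this is negative whenever $j\notin\Gamma_i$. These rows are evaluations of polynomials of degree at most $2s$, so they span at most $2s+1$ dimensions. Hence $Y$ has rank at most $d$, and $P$ is not an identity.
\end{proof}

\section{Lower bounds for Hadamard powers}\label{sec:powers}

Throughout this section $k\ge2$, and we work over $\C$. Section~\ref{sec:sketch} reduces the lower bounds to a question of linear independence. Section~\ref{sec:square} treats squares as a warm-up, and Sections~\ref{sec:order} and~\ref{sec:main} treat the general case.

\subsection{Proof sketch}\label{sec:sketch}

We induct on $d$. Let $g=d-1$ and split each row of $B$ as $b_j=(b_j',\beta_j)\in\C^g\times\C$. Let $B'$ be the matrix with rows $b_j'$. For a set $I$ of rows and an exponent matrix $\alpha=(\alpha_{ij})_{i\in I,\,j\le n}$, define
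\[
F_\alpha=\prod_{i\in I}\prod_{j=1}^n\left(\langle a_i',b_j'\rangle+\beta_j\right)^{k\alpha_{ij}} .
\]
We regard $F_\alpha$ as a polynomial in $(a_i')_{i\in I}$ and $\beta$, \emph{with $B'$ held fixed}.

\begin{lemma}\label{lem:peel}
Let $P$ be a multihomogeneous identity of $x^k$ in dimension $d\ge1$, and let $I$ be a set of rows of total degree $E$. Suppose that, for generic $B'$, the $F_\alpha$ whose row sums are the row degrees of $P$ are linearly independent. Then $\deg P\ge E+\delta_k(d-1)$. In particular, $E<\deg P$.
\end{lemma}
\begin{proof}
Write $P=\sum_\alpha P_\alpha\prod_{i\in I,\,j}z_{ij}^{\alpha_{ij}}$, where the $P_\alpha$ involve only rows outside $I$. Substitute $a_i=(a_i',1)$ for $i\in I$ and $a_i=(a_i',0)$ for $i\notin I$. If $A'$ has the rows $a_i'$ with $i\notin I$, then
\[
\sum_\alpha P_\alpha\big((A'B'^T)^{(k)}\big)\,F_\alpha=0 .
\]
The coefficients do not depend on the variables of the $F_\alpha$. So they vanish for all $A'$ and generic $B'$, hence identically. Any nonzero $P_\alpha$ is then an identity in dimension $d-1$ of degree $\deg P-E$.
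\end{proof}

A single row always satisfies the hypothesis, because setting $a_i'=0$ turns the $F_\alpha$ into distinct monomials in $\beta$. We want to take $E$ much larger.

The difficulty is that there may be far more columns than the $g$ coordinates of $B'$ can separate. So, given a linear relation among the $F_\alpha$, we first apply an operator in $\beta$ that kills all terms except those with one pattern of column degrees. We then use the $g$ coordinates only on the columns in that pattern, which splits the problem into independent blocks.

\subsection{Hadamard squares}\label{sec:square}

\begin{theorem}\label{thm:square}
For all $k\ge2$ and $d\ge1$, we have $\delta_k(d)\ge\delta_k(d-1)+d$. Consequently, $\delta(x^2,d)=\binom{d+1}{2}+1$.
\end{theorem}
\begin{proof}
Let $P$ be a multihomogeneous identity of degree $\delta_k(d)$, and list its rows of positive degree. Let $I$ be the shortest initial segment of total degree at least $d$, or the whole list if there is none. Write $I=I'\cup\{i_0\}$, where $i_0$ is the last row of $I$. Then $I'$ has total degree at most $g$.

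We verify the hypothesis of Lemma~\ref{lem:peel} for every $B'$ in which any $g$ or fewer rows are linearly independent. It suffices to do so after setting $a'_{i_0}=0$. With $y_{ij}=\langle a_i',b_j'\rangle$, we then have
\[
F_\alpha=\prod_j\Big(\beta_j^{k\alpha_{i_0j}}\prod_{i\in I'}(y_{ij}+\beta_j)^{k\alpha_{ij}}\Big).
\]
Let $J(\alpha)$ be the set of columns $j$ with $\alpha_{ij}>0$ for some $i\in I'$. Suppose there is a nontrivial linear relation, and let $J$ be maximal under inclusion among the sets $J(\alpha)$ of its terms. Since $|J|\le g$, the $y_{ij}$ with $i\in I'$ and $j\in J$ are independent linear forms, and we may treat them as variables.

Let $\zeta\ne1$ be a $k$th root of unity, and let $\sigma_j$ be the substitution $\beta_j\mapsto\zeta\beta_j$. The operator $\prod_{j\in J}(1-\sigma_j)$ kills $F_\alpha$ unless $J(\alpha)\supseteq J$. Applying it leaves a relation among the images of the terms with $J(\alpha)=J$. These images are products over columns of polynomials in disjoint variables, and the factors for $j\notin J$ are powers of $\beta_j$. So we reach a contradiction once we prove the following claim about a single column: if $f(\beta,w)$ is a polynomial in $\beta^k$ and the $w_i^k$, and $f(\beta,y+\beta\one)$ is fixed by $\beta\mapsto\zeta\beta$, then $f$ does not depend on $w$.

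Since $f(\zeta\beta,w)=f(\beta,w)$, the assumption says that $f(\beta,w+(\zeta-1)\beta\one)=f(\beta,w)$. A periodic polynomial is constant, so $\sum_i\partial f/\partial w_i=0$. In each monomial of $\partial f/\partial w_i$, the exponent of $w_i$ is $-1$ modulo $k$ and all other exponents are $0$ modulo $k$. Thus the summands share no monomials, and each vanishes. This proves the claim.

Lemma~\ref{lem:peel} now shows that $I$ is not the whole list. So $E\ge d$, and the inequality follows. Summing it gives $\delta_k(d)\ge\binom{d+1}2+1$. For $k=2$, the minors of this order are identities.
\end{proof}

In particular, $\delta_k$ is strictly increasing, so a least degree identity in dimension $d$ is generically nonzero in dimension $d+1$. Thus $\delta_k(d)$ is exactly the degree of equation needed to distinguish these two dimensions from the Hadamard power alone.

\subsection{Orders of vanishing}\label{sec:order}

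For large $k$ we want each coordinate of $B'$ to serve a block of degree about $\log^2k$. This requires the following estimate.

Given a polynomial $Q$ in the entries of a matrix, let $\widehat Q(y,t)$ be the result of substituting $z_{ij}=(1+y_it_j)^k$. Every monomial of $\widehat Q$ has the same degree in $y$ as in $t$. Let $\ord\widehat Q$ be the least such degree, with $\ord0=\infty$.

\begin{lemma}\label{lem:order}
Let $S\ge1$ be an integer with $k\ge e^{7\sqrt S}$. Let $Q\ne0$ have degree at most $S$ and be homogeneous in each column. Then $\ord\widehat Q<k$.
\end{lemma}
\begin{proof}
Let $\Lambda=\frac12Se^{4\sqrt S}$ and $D=\lfloor S\Lambda\rfloor$. Since $\ln x\le x/e$, we have $S^4<e^{3\sqrt S}$, and so
\begin{equation}\label{eq:const}
S^2(D+1)\le S^4e^{4\sqrt S}<k .
\end{equation}
In particular, $\Lambda<k$ and $D<k$.

\emph{Step 1: if $Q$ is multihomogeneous, then $\ord\widehat Q\le\Lambda\deg Q$.} We induct on $\deg Q$, the constant case being clear. Suppose $Q$ involves $s$ rows and $n$ columns. The statement is symmetric under transposition, so we may assume $s\ge n$. Then some row $i$ has degree $\rho\ge1$ with $n\rho\le S$.

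Expand $Q$ in the monomials of this row to get
\[
\widehat Q=\sum_{\nu=1}^Nu_\nu\,\widehat{Q_\nu}.
\]
Here the $u_\nu$ are distinct products $\prod_j(1+y_it_j)^{k\alpha_j}$ with $|\alpha|=\rho$. The $Q_\nu$ are nonzero, multihomogeneous, of smaller degree, and free of row $i$. Moreover,
\[
N\le\binom{n+\rho}{\rho}=\sum_r\binom nr\binom\rho r\le\sum_r\frac{(n\rho)^r}{r!^2}\le e^{2\sqrt{n\rho}}\le e^{2\sqrt S}.
\]
Hence $n\binom N2\le\Lambda<k$, and Lemma~\ref{lem:wronski} applies over the field $\C(t)$.

The coefficient of $y_i^r$ in $u_\nu$ is a form of degree $r$ in $t$. So the coefficients of $y_i^{r_1},\dots,y_i^{r_N}$ in $u_1,\dots,u_N$ form a matrix whose determinant $\Delta(t)$ is a nonzero form of degree $\sum_\nu r_\nu\le\Lambda$. By Cramer's rule, $\Delta\,\widehat{Q_1}$ is a $\C[t]$-linear combination of the coefficients of $y_i^{r_1},\dots,y_i^{r_N}$ in $\widehat Q$. All its monomials therefore have degree at least $\ord\widehat Q$ in $t$. This gives $\ord\widehat Q\le\Lambda+\ord\widehat{Q_1}$ and completes the induction.

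\emph{Step 2: the general case.} Write $Q=\sum_\rho Q_\rho$, where $Q_\rho$ is multihomogeneous with vector of row degrees $\rho$. By Step 1, there is a monomial $t^\mu$ with $|\mu|\le D$ such that its coefficients $R_\rho(y)$ in the $\widehat{Q_\rho}$ are not all zero. Each $R_\rho$ has degree at most $D$ and involves only the $y_i$ with $\rho_i>0$.

Put $w_i=1+y_i$ and $\tilde y_i=1-1/w_i$. Then $1+y_i(1+t_j)=w_i(1+\tilde y_it_j)$, so
\[
\widehat Q(y,\one+t)=\sum_\rho w^{k\rho}\,\widehat{Q_\rho}(\tilde y,t).
\]
The coefficient of $t^\mu$ here is
\[
G=\sum_\rho w^{k\rho}R_\rho(\tilde y).
\]
By the left-hand side, $G$ is a polynomial in $y$ all of whose monomials have degree at least $\ord\widehat Q$.

Now expand $G$ in $w$. In the summand indexed by $\rho$, the exponent of $w_i$ is zero if $\rho_i=0$ and lies in $[k\rho_i-D,k\rho_i]$ otherwise. Since $D<k$, different summands share no monomials, and so $G\ne0$. Each monomial of $G$ involves at most $S$ of the $w_i$. All exponents lie in one set $\mathcal E$ that contains $0$ and has size $M\le1+S(D+1)$.

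The matrix $\binom cr$, with $c\in\mathcal E$ and $0\le r<M$, is invertible by Vandermonde's determinant. So the span of the $(1+x)^c$, $c\in\mathcal E$, has a basis $v_0=1,v_1,\dots,v_{M-1}$ with $v_r\equiv x^r\pmod{x^M}$. Thus $G$ is a nontrivial combination of products $\prod_iv_{r_i}(y_i)$ in which at most $S$ of the $r_i$ are nonzero. The lowest degree parts of these products are the distinct monomials $\prod_iy_i^{r_i}$. Hence $G$ has a monomial of degree at most $S(M-1)\le S^2(D+1)$, and \eqref{eq:const} finishes the proof.
\end{proof}

\subsection{Polynomials of arbitrary degree}\label{sec:main}

Let
\[
T=\left\lfloor(\ln k)^2/98\right\rfloor+1 .
\]
Then $T\le k-1$ and $k\ge e^{7\sqrt{2T-2}}$.

\begin{lemma}\label{lem:indep}
Let $g\ge1$. For every finite set of rows $I$, every $n$, and generic $B'\in\C^{n\times g}$, the $F_\alpha$ with $|\alpha|\le gT$ are linearly independent.
\end{lemma}
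\begin{proof}
Define the \emph{type} of $\alpha$ to be the vector $\gamma$ with $\gamma_j=\min\{T,\sum_i\alpha_{ij}\}$. For each type, let
\[
\mathcal D_\gamma=\prod_{j:\,\gamma_j>0}\left(\frac{\partial}{\partial\beta_j}\right)^{k(\gamma_j-1)+1}.
\]
The degree of $F_\alpha$ in $\beta_j$ is $k\sum_i\alpha_{ij}$. So $\mathcal D_\gamma F_\alpha=0$ unless the type of $\alpha$ is at least $\gamma$ in every coordinate. Given a nontrivial relation, choose $\gamma$ maximal among the types of its terms. Applying $\mathcal D_\gamma$ yields a nontrivial relation among the $\mathcal D_\gamma F_\alpha$ with $\alpha$ of type $\gamma$.

It therefore suffices to show, for each $\gamma$, that this last family is linearly independent for generic $B'$. There are finitely many types, and independence is the nonvanishing of a minor that is polynomial in $B'$. So it is enough to exhibit one $B'$ for each $\gamma$.

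Give column $j$ the weight $\gamma_j$, and partition the columns of positive weight into blocks as follows. Each column of weight $T$ forms a \emph{heavy} block by itself. The others are placed one at a time into \emph{light} blocks, and a light block is closed as soon as its weight reaches $T$. Every light block has weight at most $2T-2$, and all blocks except possibly one have weight at least $T$. The total weight is at most $gT$, so there are at most $g$ blocks.

Let $b_j'$ be the $r$th standard basis vector when $j$ is in the $r$th block, and zero when $\gamma_j=0$. Then $\mathcal D_\gamma F_\alpha$ is a product over blocks. The factor of the $r$th block $J$ involves only the $\beta_j$ with $j\in J$ and the $r$th coordinates of the $a_i'$, which we call $y_i$. These sets of variables are disjoint, so we may treat each block separately.

Thus let $Q$ be a nontrivial combination of the monomials in $(z_{ij})_{i\in I,\,j\in J}$ that type $\gamma$ allows. We must show that $Q\big((y_i+\beta_j)^k\big)$ survives the derivatives. Equivalently, it must have a monomial in which every $\beta_j$, $j\in J$, has exponent at least $k(\gamma_j-1)+1$.

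\emph{Light blocks.} Here $T\ge2$, and $Q$ is homogeneous of degree $\gamma_j$ in column $j$. Therefore
\[
Q\big((y_i+\beta_j)^k\big)=\Big(\prod_{j\in J}\beta_j^{k\gamma_j}\Big)\,\widehat Q(y,t),\qquad t_j=1/\beta_j .
\]
By Lemma~\ref{lem:order} with $S=2T-2$, some monomial of $\widehat Q$ has degree at most $k-1$ in $t$. The corresponding monomial on the left has the required exponents.

\emph{Heavy blocks.} Here $J=\{j\}$, and every monomial of $Q$ has degree at least $T$. Homogeneous components of different degrees cannot cancel after the substitution, so we may assume that $Q$ is homogeneous of degree $s\ge T$. It vanishes at $\one$ to order at most $s$. The map $y\mapsto((1+y_i)^k)_i$ has invertible derivative at zero, so $Q((1+y_i)^k)$ has a monomial of degree at most $s$. Homogenizing, $Q((y_i+\beta_j)^k)$ has degree in $\beta_j$ at least
\[
ks-s\ge(k-1)T\ge k(T-1)+1,
\]
where the last step uses $T\le k-1$.
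\end{proof}

\begin{theorem}\label{thm:main}
Let $\phi$ be a polynomial of degree $k\ge2$. Then, for all $d\ge1$,
\[
\frac{d(d-1)}{392}(\ln k)^2\le\delta(\phi,d)\le d^2(4\log_2k+13)^2 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $l=1$. For the lower bound, Lemma~\ref{lem:basic} lets us take $\phi=x^k$. Let $d\ge2$, let $g=d-1$, and let $P$ be a multihomogeneous identity of degree $\delta_k(d)$.

If some row has degree at least $gT/2$, apply Lemma~\ref{lem:peel} to that row alone. Otherwise, add rows to $I$ until their total degree $E$ reaches $gT/2$ or equals $\deg P$. Then $E\le gT$, so Lemma~\ref{lem:indep} supplies the hypothesis of Lemma~\ref{lem:peel}. That lemma gives $E<\deg P$, so $E\ge gT/2$.

In both cases, $\delta_k(d)\ge\delta_k(d-1)+(d-1)T/2$. Summing gives $\delta_k(d)\ge d(d-1)T/4$, and $T>(\ln k)^2/98$.
\end{proof}

\section{Results involving transcendental functions}\label{sec:trans}

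Here we show that transcendental functions have no identities, even with coefficients that depend on $A$ and $B$. We treat several functions at once, since Jacobians contain both an activation and its derivative.

Let $\phi_1,\dots,\phi_r$ be real analytic at zero and algebraically independent over $\R(x)$ there, and write $\Phi^\mu=\prod_s\phi_s^{\mu_s}$. Call a germ $p(a,b)$ at the origin \emph{separable} if it is a finite sum of products $f(a)g(b)$ of analytic germs. Separable germs form a ring that contains the polynomials.

\begin{lemma}\label{lem:sep}
Let $H$ be an analytic germ from $\R^q$ to $\R^d$ with $H(0)=0$ and $H\not\equiv0$. Suppose that finitely many separable germs $p_\mu$ satisfy
\[
\sum_\mu p_\mu(a,b)\,\Phi^\mu\big(\langle a,H(b)\rangle\big)=0 .
\]
Then every $p_\mu$ is zero.
\end{lemma}
\begin{proof}
Suppose not. Write $p_\mu=\sum_lf_{\mu l}(a)g_l(b)$ with linearly independent $g_l$, and expand the relation in powers of $b$. Since $H(0)=0$, every Taylor coefficient of $g_l(b)\Phi^\mu(\langle a,H(b)\rangle)$ is a \emph{polynomial} in $a$. So the relation is equivalent to a homogeneous linear system over $\R[a]$ in the finitely many unknowns $f_{\mu l}$.

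This system has a nonzero solution in the field of meromorphic germs. Rank is unchanged by field extension, so it has a nonzero solution in $\R(a)$, and hence in $\R[a]$. We may therefore assume that the $f_{\mu l}$ are polynomials. The $p_\mu$ are still not all zero, because the $g_l$ are independent.

Choose $(a_0,b_0)$ near the origin such that some $p_\mu(a_0,b_0)\ne0$ and $c=\langle a_0,H(b_0)\rangle\ne0$. Setting $a=xa_0/c$ and $b=b_0$ gives
\[
\sum_\mu p_\mu(xa_0/c,b_0)\,\Phi^\mu(x)=0
\]
for small $x$. The coefficients are polynomials in $x$, and one of them is nonzero at $x=c$. This contradicts the independence of the $\phi_s$.
\end{proof}

\begin{theorem}\label{thm:trans}
For all $m,n,d\ge1$, the $rmn$ entries of $\phi_1(AB^T),\dots,\phi_r(AB^T)$, as functions of $(A,B)$ near zero, are algebraically independent over $\R(A,B)$. In particular, a real analytic $\phi:\R\to\R$ has $\delta(\phi,d)=\infty$ if and only if it is transcendental.
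\end{theorem}
\begin{proof}
Suppose there is a nontrivial relation with coefficients in $\R[A,B]$. Choose one that involves as few positions as possible, and let $(i,j)$ be one of them. Write the relation as $\sum_\mu p_\mu\Phi^\mu(\langle a_i,b_j\rangle)=0$, where the $p_\mu$ involve only the other positions. By minimality, some $p_\mu$ is not the zero function. Fix all rows of $A$ and $B$ other than $a_i$ and $b_j$ at small values for which this remains true.

Every position other than $(i,j)$ now depends on at most one of $a_i$ and $b_j$. So the $p_\mu$ are separable, which contradicts Lemma~\ref{lem:sep} with $H(b)=b$. The last statement follows from the case $r=1$ and Theorem~\ref{thm:upper}.
\end{proof}

If $\phi$ is real analytic and transcendental near some other point $\eta$, then one coordinate can supply the shift by $\eta$. So $\delta(\phi,d)=\infty$ for $d\ge2$. The restriction on $d$ is needed, as $|x|^{\sqrt2}$ preserves rank one.

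\section{Application to neural networks}\label{sec:ml}

Here we use algebraic independence to compute generic ranks and to bound the cost of evaluating a network.

\subsection{Generic rank of Jacobians}

Let $M(A,B,Z)$ be any matrix whose entries are polynomials in $A$, $B$, and $Z\in\R^{m\times n}$, and let $\phi$ be real analytic and transcendental. By Theorem~\ref{thm:trans}, the matrices $M(A,B,\phi(AB^T))$ and $M(A,B,Z)$ have the same identically vanishing minors. So they have the same generic rank and Kruskal rank.

For example, the columns of the Khatri-Rao product $B^T\odot Z$ are the $b_j\otimes z_j$, where $z_j$ is the $j$th column of $Z$. Any $\min\{md,n\}$ of them can be made distinct standard basis vectors. Hence $B^T\odot\phi(AB^T)$ has generic rank and Kruskal rank $\min\{md,n\}$, which recovers Theorem 4.5 of \citet{MT} for transcendental $\phi$.\footnote{This avoids their formula for polynomial $\phi$, which has exceptions. For $\phi=x$, $m=2$, $d=3$, and $n\ge6$, it predicts rank $6$. But the vector with entries $\langle a_1,b_j\rangle\langle a_2,b_j\rangle$ lies in the span of the rows of either neuron, so the rank is at most $5$.}

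The same principle holds at any depth. Let $\psi:\R\to\R$ be real analytic and nonconstant. For arbitrary widths, define the pre-activations
\[
U_1=W_1^TX+\beta_1\one^T,\qquad U_{\ell+1}=W_{\ell+1}^T\psi(U_\ell)+\beta_{\ell+1}\one^T\quad(1\le\ell<L),
\]
and let $\theta$ collect the weight matrices $W_\ell$ and bias vectors $\beta_\ell$.

\begin{theorem}\label{thm:deep}
Let $\phi_1,\dots,\phi_r:\R\to\R$ be real analytic and algebraically independent over $\R(x)$. Then the entries of all the matrices $\phi_s(U_\ell)$ are jointly algebraically independent over $\R(\theta,X)$.
\end{theorem}
\begin{proof}
Take a nontrivial relation that involves as few pre-activations as possible, and let $u$ be one of them in the deepest layer involved. Then $u=\langle w,g(x)\rangle+c$, where $(w,c)$ are the parameters of one neuron, $x$ is one data point, and $g$ is the output of the previous layer (the identity map in the first layer). Write the relation as $\sum_\mu p_\mu\Phi^\mu(u)=0$. By minimality, some $p_\mu$ is not the zero function.

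The map $g$ is nonconstant for some parameters, as one sees by keeping a single path through the network, and hence for generic parameters. Fix all variables except $w$, $c$, and $x$ at generic values, so that $g$ is nonconstant and some $p_\mu$ is still nonzero. Every other pre-activation in the relation now depends only on $(w,c)$ or only on $x$.

Substitute $c=\eta-\langle w,g(0)\rangle$, and fix $\eta$ so that some $p_\mu$ remains nonzero. The $p_\mu$ are separable in $(w,x)$, and $u=\eta+\langle w,g(x)-g(0)\rangle$. This contradicts Lemma~\ref{lem:sep} for the functions $\phi_s(\eta+\cdot)$ and $H=g-g(0)$.
\end{proof}

Suppose that $\psi$ and $\psi'$ are algebraically independent over $\R(x)$. This holds for softplus, since $\log(1+e^x)$ has infinitely many branches while $x$ and $e^x$ are single valued. It also holds for GELU, since the Gaussian integral is not elementary. The entries of the network's Jacobian are polynomials in $\theta$, $X$, $\psi(U_\ell)$, and $\psi'(U_\ell)$, and these polynomials do not depend on $\psi$. So, by Theorem~\ref{thm:deep}, any minor of the Jacobian that is nonzero at some point for some differentiable activation is generically nonzero for $\psi$.

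\subsection{Cost of evaluating a two layer network}

Consider straight-line programs whose inputs are the entries of $(W,\beta,v,X)$ and which may use real constants, the four arithmetic operations, and calls to $\psi$. The direct way to compute $h$ makes $mn$ calls. For a transcendental activation, no sharing between neurons or data points can save even one.

\begin{theorem}\label{thm:calls}
Let $\psi:\R\to\R$ be real analytic and transcendental. Any program that computes $h$ on a nonempty open set makes at least $mn$ calls to $\psi$.
\end{theorem}
\begin{proof}
Work with meromorphic functions on a ball in the open set. Let $r\in\{1,2\}$ be the transcendence degree of $\R(x,\psi,\psi')$ over $\R(x)$. Let $u_1,\dots,u_s$ be the arguments of the calls, in order. Starting from $\R(W,\beta,v,X)$, adjoin the pairs $\psi(u_i),\psi'(u_i)$ one at a time.

Each $u_i$ lies in the field built before it. If $u_i$ is constant, its pair adds nothing. Otherwise substituting $x=u_i$ is a field embedding, so the pair raises the transcendence degree by at most $r$. The final field thus has transcendence degree at most $rs$ over $\R(W,\beta,v,X)$.

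By the chain rule, this field contains the first partial derivatives of $h$. Those with respect to $v$ and $\beta$ give all entries of $\psi(U_1)$ and $\psi'(U_1)$. By Theorem~\ref{thm:deep}, these entries have transcendence degree at least $rmn$. Hence $s\ge mn$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We asked which polynomials, beyond minors, vanish on $\phi(AB^T)$. For $d\ge2$, the least degree is $\Theta(d^2\log^2k)$ for every polynomial of degree $k\ge2$, exactly $\binom{d+1}{2}+1$ for the square, $\Theta(d^2)$ for ReLU, and infinite for transcendental analytic activations.

Three questions remain open. The constants in Theorem~\ref{thm:main} are far apart, and we do not know whether $\delta(x^k,d)/\log^2k$ converges as $k\to\infty$. We have no matching lower bound for general algebraic functions. Finally, the identities of Theorem~\ref{thm:upper} come from counting, and we know no explicit family of them of degree polylogarithmic in $k$, even for $d=2$.

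\end{document}
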